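# On Lloyd's algorithm without the spectral projection: a separation threshold for seeding from a small sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Lloyd's algorithm recovers well-separated clusters in high dimension when it is seeded through a k-SVD of the data. Tang and Monteleoni (2016) dropped this projection and computed the seeds from a small sample. We determine what this shortcut costs.

Take polynomially many points, $n\ge d^3$, from an equal-weight mixture of a fixed number $k\ge3$ of unit spherical Gaussians in $\mathbb R^d$. Let any procedure compute a fixed number of seeds from $M=d^{\mu}$ points, where $0<\mu<1/3$. Call a run regular if each seed first attracts either a constant fraction of the data or a nonempty set of sampled points only. The worst-case separation needed for a regular run to succeed is $(d/M)^{1/4}$, up to a factor $O(\log^{1/4}d)$. Below this threshold there are mixtures on which at most two large clusters survive the second iteration, and the others never return.

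No regularity assumption is needed for uniform or k-means++ seeding. Both fail with probability tending to one on three Gaussians separated by $d^{\alpha}$, for any $\alpha<1/4$, even with $d^{c(\alpha)}$ centers. Finally, for regular runs with a fixed number of seeds computed from an unlabeled held-out sample, success at separation $d^{o(1)}$ requires $M\ge d^{1-o(1)}$, already for four Gaussians.

## 1 Introduction

The recovery guarantees for Lloyd's algorithm [15] with dimension-free separation and general $k$ rely on a spectral projection [3, 13, 16]. Practitioners usually skip that step. They pick a few data points, perhaps more than $k$, and let the iterations do the rest. Tang and Monteleoni [18] justified this practice under a separation assumption in the Frobenius norm. For Gaussian clusters their assumption asks for separation of order $\sqrt{dk}$, which is mild only when $d$ is small. Is the projection needed when $d$ is large?

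There is good reason to hope that it is not. Near an uninformative solution, Lloyd's update behaves like a power iteration, so it amplifies the directions that k-SVD would find. For two Gaussians, this lets a variant of the algorithm succeed from a random start [8]. For more clusters, the familiar danger is that some cluster receives no seed, and over-seeding removes that danger.

We show that the hope fails for three clusters, and that the amplification itself is the cause. One update multiplies the informative coordinate of the centers by roughly the squared separation. That coordinate can therefore jump from having no effect on the assignment to deciding it completely, while all centers are still close to the global mean. The two outermost centers then take all the data. Extra seeds and later iterations do not repair the damage.

## 2 Preliminaries

The dataset $X$ has $n$ independent rows $x_i=\mu_{r(i)}+g_i\in\mathbb R^d$, $d\ge2$. The labels $r(i)$ are uniform on $[k]$, and $g_i\sim N(0,I)$. The labels define the ground truth $T_*$. The *separation* is $\min_{r\ne r'}\|\mu_r-\mu_{r'}\|$. Throughout, $k$ is fixed.

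**Algorithm-related notation** The *score* of a center $c$ at $x$ is $\sigma(x,c):=\langle x,c\rangle-\|c\|^2/2$. The nearest center is the one with the largest score. Our results hold for all choices left open in Algorithm 1.

**Algorithm 1** Lloyd's algorithm

1. (Seeding) Choose a set $C_0$ of $m$ distinct centers.
2. For $t=1,2,\dots$:
   - Form the clustering $S_t$ by assigning each row to a nearest center in $C_{t-1}$.
   - Form $C_t$ by moving each center to the mean of its cluster. A center with an empty cluster may stay in place, be deleted, or be moved to any row.

**Seeding procedures** A seeding procedure is any randomized map from a sample of $M\ge1$ points to $m$ distinct points of $\mathbb R^d$. In the *shared* model the sample is the first $M$ rows of $X$, and we set $M_0:=M$. In the *held-out* model it consists of $M$ additional draws, and $M_0:=0$. Rows of $X$ outside the sample are *fresh*.

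**Definition 1** ($\beta$-regularity). *Let $0<\beta\le1$. A run is $\beta$-regular if every cluster of $S_1$ is nonempty and either has at least $\beta n$ rows or contains no fresh row.*

**The hard instances** A *profile* is a list $p_1,\dots,p_k$ of distinct nonzero even integers with sum zero. We require each $|p_r|$ to exceed half the absolute value of the average of the entries with the same sign as $p_r$. We use two examples:

- the *lopsided* profile, $p_r=2(k+r)$ for $r\ge2$ and $p_1=-\sum_{r\ge2}p_r$;
- the *symmetric* profile $(-4,-2,2,4)$.

Given a profile and $\Delta>0$, draw $\theta\sim N(0,I/d)$ and put $\mu_r=\Delta p_r\theta$. The separation is at least $\Delta$ whenever $\|\theta\|\ge1/2$, which has probability $1-e^{-\Omega(d)}$. Our probabilities include the draw of $\theta$. By averaging, each procedure also has a fixed hard mixture.

We write a row as $x=s\theta+g$, with $s$ uniform on $\{\Delta p_r\}$. Put $L:=\max|s|$ and $V:=\mathbb Es^2$. Let $\bar s_+$ and $\bar s_-$ be the conditional means of $s$ given its sign. Positive constants $C,c$ may depend on the profile and change from line to line. Thus $L\asymp\Delta$ and $V\asymp\Delta^2$.

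**Definition 2** (collapse). *A clustering is collapsed if, after deleting at most $M_0+m$ rows, the remaining rows form either one cluster or the two clusters $\{s>0\}$ and $\{s<0\}$.*

For the lopsided profile and $M_0+m=o(n)$, a collapsed clustering misclassifies at least a $1-2/k-o(1)$ fraction of the rows. So does every clustering obtained by merging its clusters.

We use standard Gaussian and $\chi^2$ tail bounds freely. We also use that the singular values of a $p\times q$ standard Gaussian matrix, $p\le q$, lie within $\sqrt p+u$ of $\sqrt q$ with probability at least $1-2e^{-u^2/2}$ [10].

### 2.1 Related work

Kumar and Kannan [13] and Awasthi and Sheffet [3] analyze k-SVD followed by Lloyd's updates. For fixed $k$, our instances satisfy their conditions with a margin that grows polynomially in $d$. Without a projection, Dasgupta and Schulman [9] learn spherical Gaussians at separation about $d^{1/4}$, using over-seeding, pruning and two rounds of EM. Our lower bound shows that Lloyd's algorithm with uniform seeds cannot improve on their exponent.

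Known failures have other causes. Awasthi et al. [2] show that Lloyd's algorithm can fail despite over-seeding when the number of clusters is large, because some group of clusters receives too few seeds. Jin et al. [12] prove a related result for EM. Silva-Sánchez and Lederman [17] and Lederman et al. [14] show that nearly every partition is a fixed point when noise and dimension are large relative to $n$, because each point pulls its own centroid toward itself. In our examples $k$ can be three, every true cluster can receive many seeds, and $n\gg d$.

For over-parameterized gradient EM, Zhou et al. [21] prove global convergence under a separation of order at least $\sqrt d$. Zhang et al. [20] study whether this is necessary for that algorithm when it starts from draws of the mixture. Empty k-means clusters in high dimension were reported empirically in [6].

We borrow three ideas. The geometric growth of the informative direction appears for two clusters in [8]. The scale $(d/M)^{1/4}$ is the known spectral threshold for a sample of size $M$ [4, 11], and our upper bound adapts the projection method of [19]. Lemma 5 uses the Gaussian decomposition of an Ising measure from [5].

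### 2.2 Our contributions

In Section 3 we show that regular runs collapse at the second iteration. For fixed $m$ and $\beta$, and $n\ge d^3$, this happens whenever
$$(d\log n)^{1/6}\ll\Delta\ll(d/M)^{1/4}.$$
The seeding procedure is arbitrary and may even know the labels of its sample. We then verify regularity for uniform seeding, k-means++ [1], and the Single-Linkage seeding of [18] with a bounded sample.

In Section 4 we follow the algorithm for any fixed number of iterations. For regular runs with an unlabeled held-out sample, this gives the same threshold on a sequence of intervals of exponents $\log\Delta/\log d$ that accumulates at zero.

In Section 5 we give a regular seeding that succeeds above the threshold. The lower bounds are the main contribution. In the ranges they cover, Lloyd's iterations on all $n$ points need essentially the same worst-case separation as a spectral method that sees only the sample.

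## 3 Analysis of global collapse

We treat the three phases of Algorithm 1 in turn.

**The seeding phase** Let $\mathcal F$ be generated by the sample, its labels and the procedure's randomness. Let $\mathcal G$ be generated by $\mathcal F$ and $\theta$. Let $W$ be the span of the seeds, and write
$$\theta=w+\omega f,\qquad w=P_W\theta,\quad f\perp W,\quad\|f\|=1,\quad\omega\ge0.$$
For a row $x$, put $\tau:=\langle x,f\rangle=s\omega+\langle g,f\rangle$.

**Lemma 1.** *Let $D=d+\sum s_i^2$ and $\bar\theta=\sum s_ix_i/D$, with sums over the sample. Given $\mathcal F$, we have $\theta\sim N(\bar\theta,I/D)$. Moreover, $\mathbb E\|w\|^2\le(ML^2+m)/d$.*

*Proof.* The posterior density is proportional to $\exp(-\frac d2\|\theta\|^2-\frac12\sum\|x_i-s_i\theta\|^2)$, which gives the first claim. Hence $\mathbb E\|\bar\theta\|^2=1-\mathbb E[d/D]\le ML^2/d$. Since $W$ is $\mathcal F$-measurable, $\mathbb E\|w\|^2\le\mathbb E\|\bar\theta\|^2+m/d$. □

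Let $g_W$ be a standard Gaussian in $W$. For $K\subset W$ and $v\in W$, put $G_K(v):=\Pr(g_W+v\in K)$. Then $\nabla G_K(v)=\mathbb E[g_W1_K(g_W+v)]$. The *Gaussian mass* of $K$ is $G_K(0)$, and its *Gaussian centroid* is $\nabla G_K(0)/G_K(0)$.

**Lemma 2.** *$G_K$ is 1-Lipschitz, and its second and third derivatives have operator norm bounded by an absolute constant. Suppose two cells of a Voronoi partition of $W$ have Gaussian masses $q_a,q_b>0$ and Gaussian centroids $z_a,z_b$. Then $\|z_a\|\le1/q_a$ and $\|z_a-z_b\|\ge q_a+q_b$.*

*Proof.* The $j$-th derivative along a unit vector $u$ is $\mathbb E[\mathrm{He}_j(\langle u,g_W\rangle)1_K(g_W+v)]$, where $\mathrm{He}_j$ is the Hermite polynomial. It is at most $\sqrt{j!}$ in absolute value. With polarization, this proves all but the last claim.

Conditionally on cell $a$, the distance from $g_W$ to the bisector of the two cells has density at most $1/(2q_a)$. Its mean is therefore at least $q_a$. The same holds for cell $b$, which lies on the other side of the bisector. □

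**Lloyd's update: the reassignment phase** We next show that small differences between the $f$-coordinates of the centers cause a permanent collapse. Call a center a *stray* if it is the mean of a set $A$ of rows, where $A$ is a single row or consists of sampled rows.

**Lemma 3** (main lemma). *There is $\varepsilon>0$, depending only on the profile, with the following property. Suppose $d$ is large and*
$$n\ge d^3,\quad\sqrt{\log n}\le\varepsilon\Delta,\quad\Delta\le d^{1/4},\quad m\le\sqrt d,\quad(M_0+1)\Delta\le\varepsilon\sqrt d.\tag{1}$$
*Let $\bar c_a=y_a+h_af$, $a\in\mathcal A\subset[m]$, be a $\mathcal G$-measurable family with $y_a\in W$, and let $1\le R\le\varepsilon\Delta$. Outside an event of probability $C/\sqrt d$, the following conditions imply that $S_{t'}$ is collapsed for all $t'>t$:*

1. *$L\|w\|\le1$, and $\|y_a\|\le R$ and $|h_a|\le\varepsilon\Delta$ for all $a$;*
2. *$|h_a-h_b|\ge R(R+\sqrt{\log n})/(\varepsilon\Delta)$ for all $a\ne b$;*
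3. *$C_t$ consists of strays and of one center within $d^{-1/2}$ of $\bar c_a$ for each $a$ in a nonempty subset of $\mathcal A$.*

*Proof.* Constants in this proof do not depend on $\varepsilon$. With probability $1-C/\sqrt d$ the following hold.

- (E1) $|\|\theta\|-1|\le0.01$, and $|\langle x_i,x_l\rangle-d\,1_{\{i=l\}}|\le C\sqrt{d\log n}$ for all rows $i,l$.
- (E2) Every fresh row has $|\langle g,u\rangle|\le C\sqrt{\log n}\,\|u\|$ for $u=\theta$, $u=f$ and each $u=y_a$.
- (E3) There are at least $n/(2k)$ fresh rows of each sign, and their means are within $d^{-2/3}$ of $\bar s_\pm\theta$.

The first two follow from tail bounds, since fresh noise is independent of $\mathcal G$. The third follows from Chebyshev's inequality and $n\ge d^3$. By (E1), moving a center of norm at most $2L$ by $d^{-1/2}$ changes every score by at most 3.

*Strays attract only their own rows.* Let $c$ be a stray with set $A$, and let $i\notin A$. By (E1) and (1),
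$$\sigma(x_i,c)\le C\sqrt{d\log n}-\frac d{2|A|}\le-\frac{\sqrt d\,\Delta}{4\varepsilon}.$$
Any center of norm at most $2L$ has score at least $-C\sqrt d\,\Delta$. So, while such a center exists, the cluster of $c$ is a subset of $A$. Thus strays remain strays or are deleted, and together they hold at most $m$ fresh rows.

If $C_t$ has only one center that is not a stray, it takes all remaining rows. By (E1) and (E3), its new norm is at most $2L$. The argument repeats, and the lemma follows in this case. Assume now that there are at least two such centers.

*Iteration $t+1$.* For a fresh row,
$$\sigma(x,\bar c_a)-\sigma(x,\bar c_b)=(h_a-h_b)\Big(\tau-\frac{h_a+h_b}2\Big)+\langle x,y_a-y_b\rangle-\frac{\|y_a\|^2-\|y_b\|^2}2.$$
We have $\omega\ge0.9$ and $|s|\ge2\Delta$. By (E2), the factor $\tau-(h_a+h_b)/2$ has the sign of $s$ and absolute value at least $\Delta$. Also $\langle x,y_a\rangle=\langle sw+g,y_a\rangle$, so the last two terms total at most $CR(R+\sqrt{\log n})$ in absolute value.

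By condition 2, the first term dominates these terms and the errors of size 3. Hence, apart from rows held by strays, all positive fresh rows go to the center with the largest $h_a$. All negative fresh rows go to the center with the smallest $h_a$. Call these two centers the *leaders*.

Adding or removing $M_0+m$ rows moves a mean in (E3) by at most $C(M_0+m)\sqrt d/n$. So the updated leaders are within $d^{-1/2}$ of $\bar s_\pm\theta$. Every other center stays in place, is deleted, or is a stray after the update.

*Later iterations.* For a fresh row and $\bar s\in\{\bar s_+,\bar s_-\}$,
$$\sigma(x,\bar s\theta)=\|\theta\|^2\,\bar s\,(s-\bar s/2)+\bar s\langle g,\theta\rangle.$$
By the definition of a profile and (E2), this is at least $c\Delta^2$ if $s$ and $\bar s$ have the same sign, and it is negative otherwise. Meanwhile
$$\sigma(x,\bar c_a)\le|\langle x,y_a\rangle|+|h_a\tau|\le C\varepsilon\Delta^2.$$
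So each fresh row not held by a stray again goes to the leader of its sign. The description of the centers after the update is unchanged, and induction completes the proof. □

We fix this $\varepsilon$ from now on.

**Lloyd's update: the mean-adjustment phase** Let $K_a\subset W$ be the Voronoi cells of the seeds in $W$, with Gaussian masses $q_a$ and centroids $z_a$. Put $\mathcal A=\{a:q_a\ge\beta/2\}$, and define
$$Z_a(v)=\mathbb E_sG_{K_a}(sv),\qquad N_a(v)=\mathbb E_s[sG_{K_a}(sv)],\qquad H_a=N_a/Z_a.$$
The cell of a fresh row depends only on $P_Wx=sw+g_W$. Given $\mathcal G$, the row therefore lands in cell $a$ with probability $Z_a(w)$. Its conditional mean is exactly
$$\bar c_a=y_a+\omega H_a(w)f,\qquad y_a:=\mathbb E[P_Wx\mid\mathcal G,\text{ cell }a]\in W.\tag{2}$$

**Lemma 4.** *Let $\mathcal B=\{v\in W:L\|v\|\le\varepsilon_1\beta^3\}$, where $\varepsilon_1$ is a sufficiently small constant. If $w\in\mathcal B$ and $a\in\mathcal A$, then $\|y_a\|\le8/\beta$ and $|H_a(w)|\le\varepsilon\Delta/2$. For distinct $a,b\in\mathcal A$ and $\zeta>0$,*
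$$\Pr\big(w\in\mathcal B,\ |H_a(w)-H_b(w)|\le\zeta\mid\mathcal F\big)\le\frac{2\zeta\sqrt D}{V\beta}.$$

*Proof.* On $\mathcal B$, Lemma 2 and $\mathbb Es=0$ give
$$|Z_a-q_a|\le\varepsilon_1\beta^3,\qquad\|\nabla Z_a\|\le L,$$
$$|N_a|\le\varepsilon_1\beta^3L,\qquad\|\nabla N_a-Vq_az_a\|\le C\varepsilon_1\beta^3L^2.$$
In particular $Z_a\ge\beta/4$. The first two claims follow, because $Z_a(w)\|y_a\|\le L\|w\|+1\le2$.

The quotient rule and $\|z_a\|\le2/\beta$ give, on $\mathcal B$,
$$\|\nabla H_a-Vz_a\|\le C\varepsilon_1\beta L^2\le V\beta/4.$$
Let $u$ be the unit vector along $z_a-z_b$. Since $\|z_a-z_b\|\ge\beta$, the derivative of $H_a-H_b$ along $u$ is at least $V\beta/2$ throughout the convex set $\mathcal B$. Thus each line parallel to $u$ meets $\mathcal B\cap\{|H_a-H_b|\le\zeta\}$ in length at most $4\zeta/(V\beta)$. By Lemma 1, given $\mathcal F$ and the other coordinates of $w$, the density of $\langle u,w\rangle$ is at most $\sqrt D/2$. □

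Combining the three phases gives our main result.

**Theorem 1.** *Fix a profile and let $n\ge d^3$. Consider any seeding procedure, in either model, even one that is given the labels of its sample. The probability that the run is $\beta$-regular and that $S_t$ is not collapsed for some $t\ge2$ is at most $C\delta$, where*
$$\delta:=\frac{M\Delta^4+m\Delta^2}{\beta^6d}+\frac{m^2\sqrt{d\log n}}{\beta^3\Delta^3}.$$

*Proof.* We may assume that $\delta$ is below a small constant. Then $\Delta\le d^{1/4}$, so $\delta\ge d^{-1/4}$ and $d$ is large. The definition of $\delta$ also gives
$$\sqrt{\log n}\le\delta\Delta,\quad M\Delta\le\delta^2\sqrt d,\quad m\le d^{1/8},\quad\beta^{-1}\le\Delta d^{-1/6}\le d^{1/12},\quad D\le2d.$$
Thus (1) holds, and $R:=8/\beta\le\varepsilon\Delta$. We work on the event of Lemma 3 for the family (2).

By Lemma 1 and Markov's inequality, $\Pr(w\notin\mathcal B)\le C\delta$. Apply Lemma 4 with
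$$\zeta=\frac{2R(R+\sqrt{\log n})}{\varepsilon\Delta}\le\frac{C\sqrt{\log n}}{\beta^2\Delta},$$
and take a union bound over pairs. Outside probability $C\delta$, conditions 1 and 2 of Lemma 3 hold.

It remains to check condition 3 at $t=1$. Let $n_a$ be the size of cluster $a$ of $S_1$, and $\Sigma_a$ the sum of its rows. Given $\mathcal G$, with $\|\theta\|\le2$, the fresh rows contribute variance at most $1/n$ to the numbers $n_a/n$, summed over $a$. They contribute total variance at most $2d/n$ to the vectors $\Sigma_a/n$. The sampled rows change these quantities by $O(d^{-2})$. By Chebyshev's inequality, outside probability $C/\sqrt d$,
$$|n_a/n-Z_a(w)|\le2/d\ \ (a\in[m]),\qquad\|\Sigma_a/n-Z_a(w)\bar c_a\|\le2d^{-3/4}\ \ (a\in\mathcal A).\tag{3}$$
If $n_a\ge\beta n$, then $a\in\mathcal A$, because $|Z_a(w)-q_a|\le\varepsilon_1\beta^3$ for every $a$. Since $\|\bar c_a\|\le d^{1/4}$, the new center is within $Cd^{-3/4}/\beta\le d^{-1/2}$ of $\bar c_a$. In a regular run at least one such cluster exists, and all other centers of $C_1$ are strays. Lemma 3 now applies. □

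**Remark:** Early stopping does not help. Given $\mathcal G$, the probability that a fresh row lies in any given union of initial cells is within $L\|w\|$ of a number that does not depend on its label. So $S_1$ is nearly uninformative, and every later clustering is collapsed.

### 3.1 Consequences for seedings used in practice

**Corollary 1.** *Fix a profile, $\alpha\in(1/6,1/4)$ and $N\ge1$. There is $c_0>0$ such that the following holds for large $d$, with $\Delta=d^\alpha$ and $d^3\le n\le\exp(d^{c_0})$. Suppose that either*

- *the seeds are the means of disjoint sets of at most $N$ rows, chosen by any procedure from a shared sample of size $M\le d^{c_0}$; or*
- *the seeds are $m\le d^{c_0}$ rows chosen by k-means++.*

*Then, with probability at least $1-d^{-c_0}$, the clustering $S_t$ is collapsed for all $t\ge2$.*

*Proof.* Take $\eta=\frac18\min\{1-4\alpha,\,3\alpha-\frac12\}$ and $\beta=d^{-\eta}$. For $c_0\le\eta/2$, Theorem 1 has $\delta\le Cd^{-\eta}$. In the first case it therefore suffices to prove regularity.

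Put $\rho^2=\eta\log d/(128N)$. Outside probability $CM^2e^{-c\rho^2}$, the Gram matrix of the sample differs entrywise from $dI$ by at most $\rho\sqrt d$. This probability is at most $d^{-2c_0}$ when $c_0$ is small. If the seed $c_a$ is the mean of $A_a$, it follows that
$$\big|\|c_a\|^2-d/|A_a|\big|\le\rho\sqrt d,\qquad|\langle c_a,c_b\rangle|\le\rho\sqrt d\quad(a\ne b).$$
A row of $A_a$ has positive score at $c_a$ and negative score at every other seed, so no cluster is empty. By (E1), a fresh row has score $-d/(2|A_a|)+O(\sqrt{d\log n})$ at $c_a$. Hence only seeds with $|A_a|$ maximal attract fresh rows.

For such a seed let $v=8\rho\sqrt N\,c_a/\|c_a\|$. For every $b\ne a$,
$$\sigma(g_W+v,c_a)-\sigma(g_W+v,c_b)\ge3\rho\sqrt d-|\langle g_W,c_a-c_b\rangle|.$$
Since $\|c_a-c_b\|\le2\sqrt d$, we get $G_{K_a}(v)\ge1-2me^{-\rho^2}\ge1/2$. Cauchy–Schwarz gives $G_{K_a}(v)^2\le q_ae^{\|v\|^2}$, so $q_a\ge d^{-\eta/2}/4\ge2\beta$. When $w\in\mathcal B$ and (3) holds, this cluster has at least $\beta n$ rows. This proves the first case.

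By (E1), all squared distances between distinct rows equal $2d(1+O(\sqrt{\log n/d}))$. So the indices chosen by k-means++ are within total variation $Cm\sqrt{\log n/d}$ of a uniform sample without replacement. By exchangeability, that is the first case with $N=1$. □

**Remark:** Uniform over-seeding is the case $N=1$. The Single-Linkage seeding of [18] with a bounded sample is the case $N=M$. By a union bound, $d^{c_0/2}$ restarts all fail with probability tending to one. With the lopsided profile, each run loses $k-2$ of the $k$ clusters.

## 4 Seeding from larger samples

Theorem 1 is informative only for $M\ll d^{1/3}$. A larger sample forces us to use a smaller $\Delta$, and the collapse then takes more iterations.

**Theorem 2.** *Use the symmetric profile. Fix integers $j,m\ge1$, a number $\beta>0$, and $\alpha\in(\frac1{4j+2},\frac1{4j+1})$. Let $d\to\infty$ with*
$$\Delta=d^\alpha,\qquad M=o(d/\Delta^4),\qquad n\ge d^{4j},\qquad\log n=d^{o(1)}.$$
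*Consider any procedure that computes $m$ seeds from an unlabeled held-out sample of size $M$. The probability that the run is $\beta$-regular and that $S_t$ is not collapsed for some $t\ge j+1$ tends to zero.*

**Remark:** If $M\le d^{1-\eta}$ for some $\eta>0$, choose $j>1/\eta$. Regular runs then fail on a mixture with polynomially large separation. In this setting, a guarantee at separation $d^{o(1)}$ therefore needs $M\ge d^{1-o(1)}$.

Proof idea: we compare the run with Lloyd's algorithm on pure Gaussian noise. The $W$-components of the centers follow that run, while their $f$-coordinates grow by a factor of order $L^2$ per iteration. At iteration $j$ we apply Lemma 3. In this section, constants may also depend on $j,m,\beta$.

We first improve Lemma 1 when the labels are hidden.

**Lemma 5.** *Under the assumptions of Theorem 2, there is an event $E$ of probability $1-o(1)$ with $\mathbb E[\|w\|^21_E]\le CL^2/d$.*

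*Proof.* We may assume $M\ge\log d$, since the procedure can ignore extra points. Write the sample matrix as $Y=\mathbf s\theta^\top+\Gamma$, with $\Gamma$ standard Gaussian. Then
$$YY^\top=\Gamma\Gamma^\top+\|\theta\|^2\mathbf{ss}^\top+\mathbf s(\Gamma\theta)^\top+(\Gamma\theta)\mathbf s^\top.$$
With probability $1-o(1)$, the last three terms have norm $O(L^2M)=o(\sqrt{dM})$. So $E=\{\|YY^\top-dI\|\le C\sqrt{dM}\}$ has probability $1-o(1)$.

Condition on $Y\in E$ and on $\Lambda=\mathrm{diag}(|s_i|)$, which fixes $D$. Integrating out $\theta$ shows that the signs $\chi\in\{\pm1\}^M$ of $\mathbf s$ have law proportional to $\exp(\|Y^\top\Lambda\chi\|^2/2D)$. Equivalently, their law is proportional to $\exp(\chi^\top J\chi/2)$, where
$$J=\Lambda\big(YY^\top-\lambda_{\min}(YY^\top)I\big)\Lambda/D.$$
Here $J\succeq0$ and $\|J\|\le CL^2\sqrt{M/d}\le1/2$. By symmetry, $\chi$ has mean zero.

Draw $z\sim N(J^{1/2}\chi,I)$. Given $z$, the $\chi_i$ are independent with means $\tanh((J^{1/2}z)_i)$. The density of $z$ is proportional to $e^{-U}$, with
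$$U(z)=\|z\|^2/2-\sum_i\log\cosh((J^{1/2}z)_i),\qquad\nabla^2U\succeq I/2.$$
The Brascamp–Lieb inequality [7] therefore gives $\mathrm{Var}\,F(z)\le2\,\mathbb E\|\nabla F(z)\|^2$ for smooth $F$. By the law of total variance, for every $v\in\mathbb R^M$,
$$\mathbb E\langle v,\chi\rangle^2\le\|v\|^2+2\|J\|\|v\|^2\le2\|v\|^2.$$
Let $u$ be a unit vector determined by $Y$ and the procedure's randomness. Since $\langle u,\bar\theta\rangle=\langle\Lambda Yu,\chi\rangle/D$, Lemma 1 bounds the conditional mean of $\langle u,\theta\rangle^2$ by $2L^2\|Y\|^2/d^2+1/d\le CL^2/d$. Sum over an orthonormal basis of $W$. □

Suppose that $q_a\ge\beta/2$ for all $a$. Let $z^0$ be the seeds. Let $q^t_a$ and $z^{t+1}_a$ be the Gaussian masses and centroids of the Voronoi cells of $z^t$ in $W$. This sequence is $\mathcal F$-measurable, and for $1\le t\le j$,
$$\|z_a^t\|\le C,\qquad\|z_a^t-z_b^t\|\ge c\ \ (a\ne b),\qquad q_a^t\ge c.\tag{4}$$
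Indeed, by Lemma 2, a lower bound on the masses gives the first two bounds at the next step. Each new cell then contains a ball of constant radius at bounded distance from the origin. Since $\dim W\le m$, this gives the third bound.

Now condition on $\mathcal G$. Let $\bar c^{\,t}_a=y^t_a+h^t_af$, with $y^t_a\in W$, be the iterates of Lloyd's algorithm on the mixture distribution itself, started from the seeds. They stay in $W\oplus\mathbb Rf$. Define
$$\kappa_t=L^{2t+1}\|w\|,\qquad\lambda_0=0,\qquad\lambda_{t+1}=V\omega+(V\omega^2+1)\lambda_t.$$

**Lemma 6.** *Suppose that all $q_a\ge\beta/2$, that $\omega\in[1/2,2]$, and that $\kappa_{j-1}$ is below a small constant. Then, for $1\le t\le j$, every cell of $\bar c^{\,t-1}$ has probability at least $c$, and*
$$\|y^t_a-z^t_a\|\le C\kappa_{t-1}^2,\qquad|h^t_a-\lambda_t\langle z^t_a,w\rangle|\le CL\kappa_{t-1}^3.$$

*Proof.* Note that $\lambda_t\asymp L^{2t}$ for $t\ge1$. Let $0\le t<j$, and assume the bounds at time $t$ if $t\ge1$. Let $I_a$ be the indicator that a fresh row lies in the cell of $\bar c^{\,t}_a$. We prove
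$$\begin{aligned}\mathbb EI_a&=q_a^t+O(\kappa_t^2),\\ \mathbb E[I_aP_Wx]&=q_a^tz_a^{t+1}+O(\kappa_t^2),\\ \mathbb E[I_a\tau]&=\lambda_{t+1}q_a^t\langle z_a^{t+1},w\rangle+O(L\kappa_t^3).\end{aligned}\tag{5}$$
Dividing by the first line gives the bounds at time $t+1$, because $\lambda_{t+1}\|w\|\asymp L\kappa_t$.

*Step 1: making the $f$-coordinates linear.* Put $v=\lambda_tw$ and $\tilde c_a=y_a^t+\langle y_a^t,v\rangle f$. For $t=0$ these are the seeds themselves. For $t\ge1$, the $f$-coordinates of $\tilde c_a$ and $\bar c^{\,t}_a$ are bounded and differ by at most $\eta':=CL\kappa_{t-1}^3$. Their scores then differ by at most $C\eta'(|\tau|+1)$.

Given $(s,\tau)$, a row can change cell only if $g_W$ lies in one of at most $m^2$ slabs of width $C\eta'(|\tau|+1)$. Here we used $\|y_a^t-y_b^t\|\ge c$. The Gaussian integral of $1+\|g_W\|$ over a slab is at most $C$ times its width. So replacing $\bar c^{\,t}$ by $\tilde c$ changes the first two quantities in (5) by $O(L\eta')$, and the third by $O(L^2\eta')$. Since $\kappa_{t-1}=\kappa_t/L^2$, these changes are within the stated errors.

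*Step 2: Taylor expansion.* A row lies in the cell of $\tilde c_a$ exactly when $g_W+\xi\in\tilde K_a$, where $\xi=sw+\tau v$ and
$$\tilde K_a=\{u\in W:\ \langle u,y_b^t\rangle-\|\tilde c_b\|^2/2\text{ is largest at }b=a\}.$$
The pair $(s,\tau)$ is independent of $g_W$ and has the same law as $(-s,-\tau)$. Also $(\mathbb E\|\xi\|^4)^{1/4}\le C\kappa_t$. Write $G=G_{\tilde K_a}$ and expand at zero using Lemma 2. The odd moments of $(s,\tau)$ vanish, so the three quantities become
$$\begin{aligned}\mathbb EG(\xi)&=G(0)+O(\kappa_t^2),\\ \mathbb E[sw\,G(\xi)+\nabla G(\xi)]&=\nabla G(0)+O(\kappa_t^2),\\ \mathbb E[\tau G(\xi)]&=\langle\nabla G(0),\mathbb E[\tau\xi]\rangle+O(L\kappa_t^3).\end{aligned}$$
Moreover, $\mathbb E[\tau\xi]=V\omega w+(V\omega^2+1)v=\lambda_{t+1}w$.

*Step 3: comparison with pure noise.* For $t=0$, $\tilde K_a$ is the cell of $z_a^0$. For $t\ge1$, the functions defining $\tilde K_a$ differ from $\sigma(u,z_b^t)$ by at most $C\kappa_t^2(1+\|u\|)$. So the two partitions can disagree at $u$ only if, for some $a\ne b$,
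$$|\sigma(u,z_a^t)-\sigma(u,z_b^t)|\le C\kappa_t^2(1+\|u\|).$$
Fix the component $u'$ of $u$ orthogonal to $z_a^t-z_b^t$. By (4), the remaining coordinate is confined to an interval of length $C\kappa_t^2(1+\|u'\|)$. Integrating gives $G(0)=q_a^t+O(\kappa_t^2)$ and $\nabla G(0)=q_a^tz_a^{t+1}+O(\kappa_t^2)$. This proves (5). □

*Proof of Theorem 2.* Define $\vartheta\in(1/2,1)$ by $\sqrt d=\Delta^{2j+\vartheta}$, and fix $0<\iota<\min\{1-\vartheta,(2\vartheta-1)/4\}$. Throughout, we discard events of probability $o(1)$, and we assume (E1).

By Lemma 5, $\|w\|\le\Delta^{1+\iota}/\sqrt d$. Hence $\kappa_{j-1}\le C\Delta^{\iota-\vartheta}\to0$. The fraction of rows in cluster $a$ of $S_1$ is $q_a+o(1)$, so in a regular run all $q_a\ge\beta/2$. Thus Lemma 6 applies.

By Lemma 1 and (4), given $\mathcal F$, the variable $\langle z_a^j-z_b^j,w\rangle$ is Gaussian with standard deviation at least $c/\sqrt d$. So its absolute value is at least $\Delta^{-\iota}/\sqrt d$ for all $a\ne b$. Lemma 6 now gives
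$$|h_a^j-h_b^j|\ge c\Delta^{-\vartheta-\iota}-C\Delta^{1+3\iota-3\vartheta}\ge\tfrac c2\Delta^{-\vartheta-\iota}\gg\sqrt{\log n}/\Delta.$$
It also gives $\|y_a^j\|\le C$ and $|h_a^j|\le CL\kappa_{j-1}=o(\Delta)$. Therefore (1) and conditions 1 and 2 of Lemma 3 hold for $\bar c^{\,j}$, with constant $R$.

For condition 3, put $\zeta_t=d^{-2(j-t)-1}$. We show that each center of $C_t$ is within $\zeta_t$ of the corresponding $\bar c^{\,t}_a$, for $1\le t\le j$.

By Chebyshev's inequality and $n\ge d^{4j}$, for each $t<j$ the cell of $\bar c^{\,t}_a$ contains at least $cn$ rows, and their mean is within $\zeta_1/2$ of $\bar c^{\,t+1}_a$. This settles $t=1$.

Suppose the claim holds at some $1\le t<j$. Then $C_t$ and $\bar c^{\,t}$ can assign a row differently only if two of its scores under $\bar c^{\,t}$ are within $6\sqrt d\,\zeta_t$. That region is $\mathcal G$-measurable and has probability $O(\sqrt d\,\zeta_t)$, because $\|y_a^t-y_b^t\|\ge c$. By Markov's inequality it contains at most $d^{3/4}\zeta_tn$ rows. These rows move each mean by at most $Cd^{5/4}\zeta_t\le\zeta_{t+1}/2$, which completes the induction.

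Since $\zeta_j=1/d$, Lemma 3 applies at $t=j$. □

## 5 A seeding that attains the threshold

The threshold is attained by adding a k-SVD of the sample to the seeding of [18]. Let $M$ be even.

**Algorithm 2** Spectral seeding from a sample

1. Let $U$ be the span of the top $k$ right singular vectors of the first half of the sample.
2. Project the second half onto $U$, and run Single-Linkage until $k$ components remain.
3. For each component, output the mean of its first $N=\lfloor M/(4k)\rfloor$ unprojected rows, or of all its rows if it has fewer.

**Theorem 3.** *Let $M\le d\le n\le e^d$. Let $\mu_1,\dots,\mu_k$ be arbitrary means with separation*
$$\Delta\ge C_1\big(\sqrt{\log n}+(d\log n/M)^{1/4}\big),$$
*where $C_1$ is a large constant depending on $k$. In either model, Algorithm 1 seeded by Algorithm 2 has $S_t=T_*$ for all $t\ge1$, and is $\frac1{2k}$-regular, with probability at least $1-Ce^{-cM}-C/n$.*

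*Proof.* With the stated probability, every label occurs at least $M/(4k)$ times in each half of the sample, and at least $n/(2k)$ times in $X$.

Write the first half as $Y=A+\Gamma$, where the rows of $A$ are the true means. Let $Q$ project onto the span of the means, and put $B=YQ=A+\Gamma Q$. Outside probability $Ce^{-cM}$,
$$\|\Gamma\|\le C\sqrt d,\qquad\|\Gamma Q\|\le C\sqrt M,\qquad\|\Gamma(I-Q)\Gamma^\top-dI\|\le C\sqrt{dM}.$$
We have $YY^\top=BB^\top+\Gamma(I-Q)\Gamma^\top$, and $B$ has rank at most $k$. So the $(k+1)$-st eigenvalue of $YY^\top$ is at most $d+C\sqrt{dM}$. If $P$ projects onto the top $k$ left singular vectors, it follows that $\|(I-P)B\|^2\le C\sqrt{dM}$.

Fix $v=\mu_r-\mu_{r'}$ with $r\ne r'$. Let $e$ be the difference of the normalized indicator vectors of these two labels, so that $A^\top e=v$ and $\|e\|\le C/\sqrt M$. The vector $z=Y^\top Pe$ lies in $U$, and
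$$\|z\|\le\|Y^\top e\|\le\|v\|+C\sqrt{d/M},$$
$$\langle v,z\rangle=\langle Bv,e\rangle-\langle(I-P)Bv,e\rangle\ge\|v\|^2-C\|v\|(d/M)^{1/4}\ge\|v\|^2/2.$$
Therefore
$$\|P_Uv\|\ge c\min\{\Delta,\Delta^2\sqrt{M/d}\}\ge cC_1\sqrt{\log n}.$$
The second half is independent of $U$, so its projected noise vectors have norm at most $C\sqrt{\log n}$, outside probability $1/n$. For large $C_1$, all projected distances within labels are smaller than all distances between labels. Single-Linkage therefore recovers the labels of the second half.

The seeds are then $c_r=\mu_r+\nu_r$, where $\nu_r$ is the mean of $N$ noise vectors selected by the labels alone. For a row $x=\mu_r+g$,
$$\|x-c_{r'}\|^2-\|x-c_r\|^2=\|v\|^2+2\langle v,g-\nu_{r'}\rangle+\|\nu_{r'}\|^2-\|\nu_r\|^2+2\langle g,\nu_r-\nu_{r'}\rangle.$$
If $g$ occurs in $\nu_r$, its own contribution to the last term is positive. Hence, outside probability $C/n$, for all rows and all $r'\ne r$ this expression is at least
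$$\|v\|^2-C\|v\|\sqrt{\log n}-C\sqrt{d\log n/N}>0.$$
Thus $S_1=T_*$. The same computation applies to the means of the true clusters, for which $\|\nu_r\|^2\le Cd/n\le C$. So $S_2=T_*$, and the run has converged. □

**Remark:** Fix $m\ge k\ge3$ and $\beta\le1/(2k)$. Let $n\ge d^3$ be polynomial in $d$, and let $M=d^\mu$ with $0<\mu<1/3$. By Theorem 1, every procedure with at most $m$ seeds has a mixture of separation at least $c(d/M)^{1/4}$ on which a regular, successful run has probability at most $0.01$. By Theorem 3, separation $C(d\log d/M)^{1/4}$ suffices for every mixture. Theorems 2 and 3 match in the same way on the intervals of Theorem 2.

## 6 Future work

Three questions remain. First, we have not removed regularity for arbitrary procedures, so a seeding that creates very small clusters on purpose might escape our bounds. Second, for $M\ge d^{1/3}$ we obtain the exact exponent only on the intervals of Theorem 2, and only with a held-out sample. Third, the collapse relies on one large jump in the informative coordinate. Mini-batch variants with small step sizes should avoid such jumps, and our argument does not apply to them.
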